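# Minimax-Optimal Learning with Bounded Instance- and Label-dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under bounded instance- and label-dependent label noise (BILN), the noisy posterior determines the Bayes optimal label outside an ambiguous band. Cheng et al. (2020) obtained a consistent learner by reading labels off this posterior and querying an expert inside the band. We determine the optimal rate for this problem with no regularity assumption on the posterior. Suppose that the Bayes classifier lies in a class of VC dimension $d$, the band has mass at most $\mu$, and the learner has $n$ noisy labels and $q$ expert labels. With $\tau=d/(d+q)$ and $\lambda=(d/n)\log(en/d)$, the minimax excess risk, in the worst case over such classes, is

$$\min\Big\{\tau,\ \mu\tau+\sqrt{\lambda\min\{\mu,\tau\}}+\lambda\Big\}$$

up to constants depending only on the noise bounds. Two rounds of queries attain this rate, and one round cannot. When the noise bounds and $\mu$ are unknown, we characterize exactly the factors by which the term $\mu\tau$ must be inflated.

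## 1. Introduction

Large training sets are often labeled cheaply, and experts can check only a small part of them. It is then natural to ask how much the cheap labels add to the value of each expert label.

The answer depends on the noise model. Under random classification noise, the noisy labels alone identify the Bayes classifier. When the flip probability depends on both the instance and its label, they do not. Cheng et al. (2020) introduced the BILN model, in which the two flip probabilities have upper bounds below one. They showed that an example can be *distilled*, that is, given its Bayes label, if the noisy posterior $\tilde\eta$ lies outside a band around $1/2$. Their algorithm sends a random subset of the remaining examples to an expert and reweights the resulting sample.

Their guarantees require exactly distilled examples, and so treat $\tilde\eta$ as known. Their bound on the clean risk (Proposition 2 there) also uses exact importance weights. It further assumes that the clean and distilled distributions differ only in their marginals, which forces the clean labels to be deterministic. The bound is of square-root order in the sample size, and unknown noise bounds are handled by a heuristic.

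In this paper we remove these requirements and find the optimal rate for the 0-1 risk over VC classes.

- We give an algorithm attaining the rate in the abstract for arbitrary measurable posteriors and noise rates (Theorem 1). It reaches excess risk $\varepsilon\le\mu$ with $O(\mu d/\varepsilon)$ expert labels and $\tilde O(d\varepsilon^{-3/2})$ noisy labels.
- We prove a matching lower bound in $n,q,d$ and $\mu$, including the logarithm (Theorem 3). Learners that use a single batch of queries, as that of Cheng et al. does, can be polynomially worse (Proposition 2).
- With unknown noise bounds, the term $\mu\tau$ can be replaced by $\phi(\mu)\mu\tau$, for nonincreasing $\phi\ge1$, if and only if $\sum_j1/\phi(2^{-j})<\infty$ (Theorems 2 and 4).

**Related Works:** For noisy labels alone, Im & Grigas (2023) proved that an error proportional to the noise level is unavoidable. Y. Zhu et al. (2024) refined this through the relative signal strength, obtaining an irreducible term plus a vanishing one. Cannings et al. (2020) proved consistency results when the clean and noisy Bayes classifiers agree. Massart & Nédélec (2006) showed that a logarithm as in $\lambda$ is necessary for rich VC classes without queries.

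The closest continuation of the distillation approach is by G. Zhu et al. (2026). They extract Bayes labels with a safety margin, have an expert label the remainder, and obtain clean-data rates for neural networks. They need an audited sample, a Tsybakov condition, and sup-norm estimates of $\tilde\eta$ and of both noise rates. Such estimates do not exist for general BILN. Their expert returns a clean label, whereas ours, following Cheng et al., returns the Bayes label.

Zhang & Chaudhuri (2015) combine a weak and a strong labeler by learning where the two differ. Their savings require this region to be well modeled by a second VC class, and they spend strong labels to learn it. Our band may be any measurable set, and we do not try to locate it.

We use several existing ideas. Choosing query weights by a program with constraints indexed by hypotheses appears in Zhang & Chaudhuri (2014) and Huang et al. (2015). Replacing a regression function by a surrogate that passes a family of tests is the idea of multiaccuracy (Hébert-Johnson et al., 2018). Training a third classifier where two others disagree is due to Schapire (1990). Our subroutine for expert labels is that of Aden-Ali et al. (2024).

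**Organization:** Sec. 2 defines the problem. Sec. 3 presents the algorithm and its guarantees, Sec. 4 gives the lower bounds, and Sec. 5 concludes. The proofs follow the references, as supplementary material.

## 2. Problem Setup

Let $(X,Y,\widetilde Y)\in\mathcal X\times\{\pm1\}^2$ have law $P$, where $Y$ is the clean label and $\widetilde Y$ is the noisy one. Write

$$\eta(x)=P(Y=1\mid x),\qquad \tilde\eta(x)=P(\widetilde Y=1\mid x),\qquad \rho_y(x)=P(\widetilde Y=-y\mid x,Y=y),$$

and put $m=2\tilde\eta-1$ and $u=|2\eta-1|$. The Bayes classifier is $g^*=\operatorname{sgn}(2\eta-1)$, with $\operatorname{sgn}0=1$. The excess risk of a classifier $g$ is

$$\mathcal E(g)=P(g(X)\ne Y)-P(g^*(X)\ne Y)=\mathbb E\big[u(X)\mathbf 1\{g(X)\ne g^*(X)\}\big].$$

Fix noise bounds $r=(r_{+1},r_{-1})\in[0,1)^2$, not both zero.

**Assumption 1 (BILN).** For all $x$ and $y$, $\rho_y(x)\le r_y$ and $\rho_{+1}(x)+\rho_{-1}(x)<1$.

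The *band* is the set left undistilled by Corollary 1 of Cheng et al.:

$$A=\Big\{\tfrac{1-r_{+1}}2\le\tilde\eta\le\tfrac{1+r_{-1}}2\Big\}=\{-r_{+1}\le m\le r_{-1}\}.$$

Let $\mathcal H$ be a class of classifiers with VC dimension at most $d\ge1$, satisfying the usual measurability conditions. For $\mu\in[0,1]$, let $\mathcal P(\mathcal H,r,\mu)$ consist of all laws that satisfy Assumption 1, $g^*\in\mathcal H$ and $P(X\in A)\le\mu$.

A learner receives $n\ge d$ independent pairs $(X_i,\widetilde Y_i)$. It may ask for $g^*(x)$ at no more than $q$ points, where $0\le q\le n$, and then outputs a classifier $\hat g$. Our algorithms query only sample points. Our lower bounds allow randomized learners that query anywhere in $\mathcal X$. We write

$$\ell=d\log\frac{en}d,\qquad \lambda=\frac\ell n\le1,\qquad \tau=\frac d{d+q},\qquad \Delta=\sqrt{\lambda\min\{\mu,\tau\}}+\lambda .$$

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $r$.

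## 3. Learning with BILN at the Optimal Rate

Sec. 3.1 relates the cost of a mistake to the noisy labels. Sec. 3.2 turns this relation into query weights, and Sec. 3.3 gives the algorithm. The bounds $r$ are known until Sec. 3.4. The mass $\mu$ is never given to our algorithms.

### 3.1. Bounding the Cost of a Mistake by Noisy Labels

We start from a quantitative form of the distillation rule of Cheng et al.

**Lemma 1.** If $g^*(x)=y$, then $ym(x)+r_y\ge(1-r_y)u(x)$. If also $x\notin A$, then $ym(x)>r_{-y}$.

Thus the cost of wrongly predicting $-y$ on a set is controlled by the mean of $y\widetilde Y+r_y$ over that set. Such means can be estimated even when $m$ cannot.

### 3.2. Weighting Examples without Estimating $\tilde\eta$

Choose $\sigma\in(-r_{+1},r_{-1})$ and set $\gamma=\min\{r_{+1}+\sigma,\ r_{-1}-\sigma\}\in(0,1)$. The *pilot classifier* is

$$h_0\in\arg\max_{h\in\mathcal H}\sum_{i=1}^nh(X_i)(\widetilde Y_i-\sigma).\tag{1}$$

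Let $\mathcal S$ be the family of all index sets

$$\{i:\ g(X_i)=y,\ h(X_i)=f(X_i)=-y\},$$

where $y\in\{\pm1\}$, $g,h\in\mathcal H$, and $f$ is a majority of three members of $\mathcal H$, with repetition allowed.

**Definition 1.** For $y\in\{\pm1\}$ and $t\in[0,1]$, a vector $w\in[0,2]^n$ is a *$(y,t)$-cover* if

$$\sum_{i\in S}w_i\ \ge\ \sum_{i\in S}(y\widetilde Y_i+t)-4\sqrt{\ell|S|}$$

for every $S\in\mathcal S$ contained in $\{i:h_0(X_i)=-y\}$.

The constant vector $2$ is a cover, and minimizing $\|w\|_1$ over covers is a linear program. A $(y,t)$-cover is also a $(y,t')$-cover for every $t'\le t$.

Let $\mathcal G$ be the event that $A_n=\{i:X_i\in A\}$ has at most $2\mu n+\ell$ elements and

$$\Big|\sum_{i\in S}\big(\widetilde Y_i-m(X_i)\big)\Big|\le4\sqrt{\ell|S|}\qquad\text{for all }S\in\mathcal S.\tag{2}$$

**Lemma 2.** Let $P\in\mathcal P(\mathcal H,r,\mu)$ and $\bar\mu=\min\{1,\,71(\mu+\lambda)/\gamma^2\}$. Then $\Pr(\mathcal G^c)\le5\lambda$. On $\mathcal G$, the set $E=\{i:h_0(X_i)\ne g^*(X_i)\}$ has at most $n\bar\mu$ elements, and for each $y$ there is a $(y,r_y)$-cover with $\|w\|_1\le2n\bar\mu$.

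A lightest cover need not resemble the band. The analysis uses only its total weight and its defining inequalities.

### 3.3. Querying the Expert in Two Rounds

**Lemma 3 (Aden-Ali et al., 2024).** Fix a distribution, a target in $\mathcal H$, and any rule mapping a labeled sample to a consistent member of $\mathcal H$. Apply the rule to three independent i.i.d. samples of size $N$ labeled by the target. The majority of the three outputs has expected error at most $Cd/N$, where $C$ is universal.

For a distribution $Q$ on $\{1,\dots,n\}$, define $\mathrm{Vote}(Q)$ as follows. Draw three independent batches of $\lfloor q/6\rfloor$ i.i.d. indices from $Q$ and query them. For each batch, choose a consistent member of $\mathcal H$ that disagrees with $h_0$ on the fewest of $X_1,\dots,X_n$, breaking ties by a fixed rule. Return the majority of the three.

Let $U$ be uniform on $\{1,\dots,n\}$. Write $\bar w=w/\|w\|_1$, with $\bar w=U$ if $w=0$.

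> **Algorithm 1. Learning with BILN by covers**
>
> **Input:** the noisy sample, the bounds $r$, the budget $q$.
>
> 1. Compute $h_0$ by (1), with $\sigma=(r_{-1}-r_{+1})/2$.
> 2. For each $y$, find a $(y,r_y)$-cover $w^y$ of least total weight. Set $Q=\frac12U+\frac14\bar w^{+1}+\frac14\bar w^{-1}$.
> 3. Set $h_1=\mathrm{Vote}(Q)$.
> 4. Let $B=\{i:h_1(X_i)\ne h_0(X_i)\}$. Set $h_2=\mathrm{Vote}(\text{uniform on }B)$, or $h_2=h_0$ if $B$ is empty.
> 5. Output $\hat g=\mathrm{Maj}(h_0,h_1,h_2)$.

The first round corrects the costly mistakes of the pilot. The second corrects mistakes introduced by the first. The following bound allows other choices in Steps 1 and 2.

**Proposition 1.** Let $P\in\mathcal P(\mathcal H,r,\mu)$ and $M\ge0$. Let $h_0$ be given by (1), and let $Q$ be computed from the noisy sample, with $Q_i\ge1/(2n)$ for all $i$. Suppose that on $\mathcal G$, for each $y$, some $(y,r_y)$-cover satisfies $w_i\le nMQ_i$ for all $i$. Then Steps 3–5 give

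$$\mathbb E\,\mathcal E(\hat g)\le C\big(\min\{M\tau,\ \mu+\lambda\}+\mu\tau+\Delta\big).$$

Here $C$ depends only on positive lower bounds for $\gamma$ and $1-\max_yr_y$.

**Theorem 1.** For every $\mu\in[0,1]$ and $P\in\mathcal P(\mathcal H,r,\mu)$, Algorithm 1 makes at most $q$ queries and satisfies

$$\mathbb E\,\mathcal E(\hat g)\le C\Big(\mu\tau+\sqrt{\lambda\min\{\mu,\tau\}}+\lambda\Big).$$

If, when $\tau\le\lambda$, one instead applies Lemma 3 to the first $3\lfloor q/3\rfloor$ sample points, the bound becomes $C\min\{\tau,\ \mu\tau+\Delta\}$.

In the worst case, noisy labels alone leave an error of order $\mu$, and expert labels alone leave one of order $\tau$. With enough noisy labels, Theorem 1 gives the product of the two.

For the sample sizes in Sec. 1, take $q=\lceil\mu d/\varepsilon\rceil$. Then $\mu\tau\le\varepsilon$ and $\min\{\mu,\tau\}\le\sqrt\varepsilon$, so $\lambda\le\varepsilon^{3/2}$ gives excess risk $O(\varepsilon)$.

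### 3.4. Adapting to Unknown Noise Bounds

Let $\phi:(0,1]\to[1,\infty)$ be nonincreasing, with

$$\Phi=\sum_{j\ge0}\frac1{\phi(2^{-j})}<\infty,\tag{3}$$

and put $\pi_j=1/(\Phi\,\phi(2^{-j}))$. We change the first two steps of Algorithm 1.

In Step 1, use $\sigma=0$. In Step 2, for each $y$ and each integer $0\le j\le\log_2n$, consider the pairs $(t,w)$ in which $w$ is a $(y,t)$-cover with $\|w\|_1\le2n2^{-j}$. They form a compact set. Let $w^{y,j}$ come from a pair with the largest $t$. Set $w^{y,j}=0$ if there is no such pair or if $j>\log_2n$. Use

$$Q=\tfrac12U+\tfrac14\sum_y\sum_{j\ge0}\pi_j\,\bar w^{y,j}.$$

**Theorem 2.** This algorithm uses neither $r$ nor $\mu$. For all $r\in(0,1)^2$, $\mu\in(0,1]$ and $P\in\mathcal P(\mathcal H,r,\mu)$, it satisfies

$$\mathbb E\,\mathcal E(\hat g)\le C\big(\Phi\,\phi(\mu)\,\mu\tau+\Delta\big),$$

where $C$ is bounded for $r$ in compact subsets of $(0,1)^2$.

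One valid choice is $\phi(\mu)=\log(e/\mu)\log^2\!\big(e\log(e/\mu)\big)$.

## 4. Lower Bounds

### 4.1. The Case Where the Noise Bounds Are Known

**Theorem 3.** For every $r$ and $d\ge2$ there is a class $\mathcal H_d$ of VC dimension at most $d$, on a countable domain, such that for all $n\ge d$, $0\le q\le n$ and $\mu\in[0,1]$, every learner satisfies

$$\sup_{P\in\mathcal P(\mathcal H_d,r,\mu)}\mathbb E\,\mathcal E(\hat g)\ge c\,\min\Big\{\tau,\ \mu\tau+\sqrt{\lambda\min\{\mu,\tau\}}+\lambda\Big\}.$$

The learner may know $r$, $\mu$ and the law of $X$, and may choose its queries adaptively.

Theorems 1 and 3 establish the rate in the abstract. The proof also shows that the term $\mu\tau$ remains when $\tilde\eta$ is revealed. Hence, whenever $\Delta\le\mu\tau$, exact knowledge of $\tilde\eta$ would improve the minimax risk by at most a constant factor.

Call a learner *one-round* if it chooses all its queries after seeing the noisy sample and before receiving any answer.

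**Proposition 2.** For $2\le q\le n$ and $1/q\le\mu\le1$, there is a class $\mathcal H$ of VC dimension at most $2$ on which every one-round learner satisfies

$$\sup_{P\in\mathcal P(\mathcal H,r,\mu)}\mathbb E\,\mathcal E(\hat g)\ge c\min\{1/q,\ \sqrt{\mu/n}\}.$$

For $\mu=q^{-1/3}$ and $n=\lceil q^{5/3}\rceil$, one round therefore leaves an error of order $1/q$, whatever estimator of $\tilde\eta$ is used. Algorithm 1 achieves $O(q^{-4/3}\sqrt{\log q})$.

### 4.2. The Case Where the Noise Bounds Are Unknown

**Theorem 4.** Fix $d\ge2$ and a nonincreasing $\phi:(0,1]\to[1,\infty)$. Suppose that a learner given neither $r$ nor $\mu$ satisfies, for some constant $C_0>0$,

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P(\mathcal H_d,r,\mu)}\mathbb E\,\mathcal E(\hat g)\le C_0\,\frac{\phi(\mu)\mu}q$$

for all $r\in[\frac14,\frac12]\times\{\frac14\}$, $\mu\in(0,1]$ and $q\ge1$. Then (3) holds.

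The class $\mathcal H_d$ is the same for all these $r$. By Theorems 2 and 4, condition (3) is necessary and sufficient. In particular, $\phi(\mu)=\log(e/\mu)$ is not attainable.

## 5. Conclusion

We have determined the minimax trade-off between noisy and expert labels under BILN, the number of query rounds it requires, and the price of unknown noise bounds. The results concern the expected 0-1 risk and assume that the Bayes classifier belongs to the class. We have not optimized the dependence on $r$, and the linear program can have $n^{O(d)}$ constraints. Efficient versions in high dimension are left for future work.

## References

- Aden-Ali, I., Høgsgaard, M. M., Larsen, K. G., and Zhivotovskiy, N. Majority-of-three: The simplest optimal learner? *COLT*, 2024. arXiv:2403.08831.
- Cannings, T. I., Fan, Y., and Samworth, R. J. Classification with imperfect training labels. *Biometrika*, 2020.
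- Cheng, J., Liu, T., Ramamohanarao, K., and Tao, D. Learning with bounded instance- and label-dependent label noise. *ICML*, 2020. arXiv:1709.03768.
- Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- Huang, T.-K., Agarwal, A., Hsu, D., Langford, J., and Schapire, R. E. Efficient and parsimonious agnostic active learning. *NeurIPS*, 2015.
- Im, H. and Grigas, P. Binary classification with instance and label dependent label noise. arXiv:2306.03402, 2023.
- Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
- Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Annals of Statistics*, 2006.
- Schapire, R. E. The strength of weak learnability. *Machine Learning*, 1990.
- Zhang, C. and Chaudhuri, K. Beyond disagreement-based agnostic active learning. *NeurIPS*, 2014.
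- Zhang, C. and Chaudhuri, K. Active learning from weak and strong labelers. *NeurIPS*, 2015.
- Zhu, G., Zhang, S., and Ren, M. Model-agnostic information transfer and fusion for classification with label noise. arXiv:2604.25845, 2026.
- Zhu, Y., Zhang, J., Gangrade, A., and Scott, C. Label noise: Ignorance is bliss. *NeurIPS*, 2024.

# Supplementary Material

## A. Proofs for Section 3

We abbreviate $m_i=m(X_i)$ and $u_i=u(X_i)$.

### A.1. Proof of Lemma 1

By symmetry, take $y=1$. Then $\eta=(1+u)/2$ and $\tilde\eta\ge(1-r_{+1})\eta$, so $m\ge-r_{+1}+(1-r_{+1})u$. In particular $m\ge-r_{+1}$, so $x\notin A$ forces $m>r_{-1}$. ∎

### A.2. Proof of Lemma 2

*The event.* Sauer's lemma gives $|\mathcal S|\le2e^{5\ell}$. The family $\mathcal S$ depends only on the $X_i$. Conditionally on them, Hoeffding's inequality shows that each set violates (2) with probability at most $2e^{-8\ell}$. Also $\mathbb Ee^{|A_n|}\le e^{(e-1)\mu n}$, so $\Pr(|A_n|>2\mu n+\ell)\le e^{-\ell}$. Since $e^{-\ell}\le d/(en)\le\lambda$, we get $\Pr(\mathcal G^c)\le5\lambda$.

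*The pilot.* Work on $\mathcal G$. Comparing $h_0$ with $g^*$ in (1) gives

$$\sum_{i\in E}g^*(X_i)(\widetilde Y_i-\sigma)\le0.$$

The two sets $\{i\in E:g^*(X_i)=y\}$ belong to $\mathcal S$. By Lemma 1, $g^*(X_i)(m_i-\sigma)\ge\gamma$ for $i\notin A_n$, and this quantity is always at least $-2$. Hence (2) gives

$$\gamma|E|-3|A_n|\le\sum_{i\in E}g^*(X_i)(m_i-\sigma)\le8\sqrt{\ell|E|}\le\frac{\gamma|E|}2+\frac{32\ell}\gamma .$$

It follows that

$$|E\cup A_n|\le\frac{7|A_n|}\gamma+\frac{64\ell}{\gamma^2}\le\frac{71n(\mu+\lambda)}{\gamma^2},$$

and so $|E\cup A_n|\le n\bar\mu$.

*The cover.* Put $w_i=(ym_i+r_y)_+\mathbf 1\{h_0(X_i)=-y\}\in[0,2]$. By (2), this is a $(y,r_y)$-cover. If $h_0(X_i)=-y$ and $i\notin E\cup A_n$, then $g^*(X_i)=-y$, and Lemma 1 gives $-ym_i>r_y$. Thus $w$ vanishes outside $E\cup A_n$, and $\|w\|_1\le2n\bar\mu$. ∎

### A.3. Proof of Proposition 1

*Reduction to the sample.* Let $\mathcal E_n(g)=\frac1n\sum_iu_i\mathbf 1\{g(X_i)\ne g^*(X_i)\}$. We first show that

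$$\mathbb E\,\mathcal E(\hat g)\le3\,\mathbb E\,\mathcal E_n(\hat g)+28\lambda,\tag{4}$$

using offset symmetrization (cf. Liang et al., 2015).

The output is a fixed Boolean function of seven members of $\mathcal H$. Let $g$ range over all classifiers of this form, and let $f=u\mathbf 1\{g\ne g^*\}\in[0,1]$. Take an independent copy $(X_i')$ of the instances and independent uniform signs $\epsilon_i$. Write $f_i=f(X_i)$ and $f_i'=f(X_i')$. Since $f_i'-3f_i=2(f_i'-f_i)-(f_i'+f_i)$, Jensen's inequality and exchangeability give

$$\mathbb E\sup_g\big(\mathcal E(g)-3\mathcal E_n(g)\big)\le\frac2n\,\mathbb E\sup_fZ_f,\qquad Z_f=\sum_i\Big[\epsilon_i(f_i'-f_i)-\frac{f_i'+f_i}2\Big].$$

As $(f_i'-f_i)^2\le f_i'+f_i$, we have $\mathbb E_\epsilon e^{Z_f}\le1$. The functions $f$ have at most $(2en/d)^{7d}$ restrictions to the $2n$ points. Hence $\mathbb E\sup_fZ_f\le7d\log(2en/d)\le14\ell$, which proves (4).

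Now condition on a noisy sample in $\mathcal G$, and let $\mathbb E'$ denote expectation over the queries. The selection rule inside Vote is then a fixed consistent rule. Lemma 3 gives, for any distribution $Q'$ on indices,

$$\mathbb E'\,Q'\{i:\mathrm{Vote}(Q')(X_i)\ne g^*(X_i)\}\le C\tau.\tag{5}$$

When $q<6d$, this holds trivially because $\tau\ge1/7$.

If $\hat g$ errs at $X_i$, then either $i\in B$ and $h_2$ errs at $X_i$, or $i$ belongs to one of the sets

$$F_y=\{i:\ g^*(X_i)=y,\ h_0(X_i)=h_1(X_i)=-y\}\in\mathcal S.$$

*Errors in $B$.* Since $g^*$ is consistent with every batch, each of the three classifiers forming $h_1$ disagrees with $h_0$ on at most $|E|$ indices. At each index of $B$ at least two of them disagree with $h_0$, so $|B|\le\frac32|E|$. Applying (5) conditionally on the first round, these errors contribute at most $C\tau\bar\mu\le C(\mu\tau+\lambda)$ to $\mathbb E'\mathcal E_n(\hat g)$.

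*Errors in $F_y$.* Let $w$ be the cover in the hypothesis. Lemma 1, inequality (2) and Definition 1 give

$$(1-r_y)\sum_{i\in F_y}u_i\le\sum_{i\in F_y}(ym_i+r_y)\le\sum_{i\in F_y}w_i+8\sqrt{\ell|F_y|}\le nMQ(F_y)+8\sqrt{\ell|F_y|}.$$

By (5), $\mathbb E'Q(F_y)\le C\tau$. Since $Q_i\ge1/(2n)$ and $F_y\subseteq E$, we also have $\mathbb E'|F_y|\le Cn\min\{\tau,\mu+\lambda\}$. By Jensen's inequality, these errors contribute at most

$$C\Big(M\tau+\sqrt{\lambda\min\{\tau,\mu+\lambda\}}\Big)\le C(M\tau+\Delta).$$

They also contribute at most $|E|/n\le C(\mu+\lambda)$.

Finally, $\mathcal G^c$ contributes at most $5\lambda$ to $\mathbb E\,\mathcal E_n(\hat g)$. Adding the contributions and applying (4) completes the proof. ∎

### A.4. Proof of Theorem 1

The two rounds use at most $6\lfloor q/6\rfloor$ queries. On $\mathcal G$, Lemma 2 gives $\|w^y\|_1\le2n\bar\mu$, so

$$w_i^y\le4\|w^y\|_1Q_i\le8n\bar\mu Q_i.$$

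Apply Proposition 1 with $M=8\bar\mu$, and note that $M\tau\le C(\mu\tau+\lambda)$.

For the last assertion, if $\tau>\lambda$ then $\mu\tau+\Delta\le3\tau$. If $\tau\le\lambda$, the minimum equals $\tau$, and Lemma 3 gives excess risk at most $C\tau$. ∎

### A.5. Proof of Theorem 2

Here $\gamma=\min_yr_y$, and $\bar\mu\ge\max\{\mu,1/n\}$. Choose the integer $j\ge0$ with $\bar\mu\le2^{-j}<2\bar\mu$. Then $j\le\log_2n$.

On $\mathcal G$, Lemma 2 shows that $t=r_y$ is feasible at level $j$. Thus $w^{y,j}$ is a $(y,t)$-cover for some $t\ge r_y$, and hence a $(y,r_y)$-cover. Since $\phi(2^{-j})\le\phi(\mu)$,

$$w_i^{y,j}\le\frac{4\|w^{y,j}\|_1}{\pi_j}\,Q_i\le16n\,\Phi\,\phi(\mu)\,\bar\mu\,Q_i.$$

Apply Proposition 1 with $M=16\Phi\phi(\mu)\bar\mu$. If $\mu\ge\lambda$, then $M\tau\le C\Phi\phi(\mu)\mu\tau$. Otherwise $\mu+\lambda\le2\Delta$. The remaining term $\mu\tau$ is absorbed because $\Phi\phi(\mu)\ge1$. ∎

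## B. Proofs for Section 4

### B.1. The Hard Class

Exchanging the labels if necessary, assume that $a:=r_{+1}\ge r_{-1}$, so $a>0$. Put $v_0=\frac12\min\{a,1-a\}$ and $\beta=(1+a)/2$. We build distributions from two kinds of points, both satisfying Assumption 1.

- A *noiseless point* with a prescribed value $m\ne0$ has $\rho_{\pm1}=0$ and $\eta=(1+m)/2$. Thus $g^*=\operatorname{sgn}m$ and $u=|m|$.
- A *masked point* with $m=-a+v$, where $0<v\le1-a$, has $\rho_{+1}=a$, $\rho_{-1}=0$ and $\eta=\frac12+\frac v{2(1-a)}$. Thus $g^*=1$ and $u\ge v$.

All points with $g^*=-1$ below are noiseless.

Let $k=\lfloor d/2\rfloor$, so that $d\le3k$. The domain consists of a point $x_\circ$ and $k$ blocks. Each block is a disjoint union of the affine planes $\mathbb F_p^2$, for $p=2,4,8,\dots$. A *line* is the graph of an affine function in one of these planes. A plane has $p^2$ lines. Each line has $p$ points, each point lies on $p$ lines, and two distinct lines share at most one point.

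The class $\mathcal H_d$ consists of all classifiers that are negative at $x_\circ$ and whose positive set in each block is empty or a line. No three points of a block are shattered: if a line contains all three, no line contains exactly two. The VC dimension is therefore at most $2k\le d$.

### B.2. Hidden Lines Are Hard to Find

**Lemma 4.** There is $K\ge e$, depending only on $\beta$, with the following property. Let $0<s\le\tau$, and let $p$ be the power of two in $[K/s,2K/s)$. Let $m_0,m_1\in[-\beta,\beta]$ and $v=|m_1-m_0|/2$ satisfy

$$nv^2\le\frac{6d\log(e/s)}s.\tag{6}$$

Let $X$ be uniform on the $k$ copies of $\mathbb F_p^2$. In each copy, independently, let $g^*$ be positive on a uniformly random line. Let $m=m_1$ on these lines and $m=m_0$ elsewhere. Then every learner satisfies

$$\Pr\big(\hat g(X)\ne g^*(X)\big)\ge\frac s{8K},$$

where the probability includes the lines, the learner's run and a fresh $X$.

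**Proof.** Put $c_0=(1-\beta)/2$, $b=2/c_0$ and $\epsilon=b^{-12}/32$, and take $K\ge576b^4$. The hypotheses give

$$p\ge K,\qquad q\le\frac{3kp}K,\qquad nv^2\le\frac{18kp\log p}K.$$

Fix one plane, with hidden line $\theta$. Say that a classifier *recovers* $\theta$ if its positive set in this plane differs from $\theta$ in fewer than $p/2$ points. Distinct lines differ in at least $2p-2\ge p$ points, so a classifier recovers at most one line. Condition on the other planes' lines and on the learner's random seed.

*Step 1: Poissonization.* Extend the sample to an infinite i.i.d. sequence and let $N\sim\mathrm{Poisson}(16n)$ be independent of it. Chebyshev's inequality gives $\Pr(N<n)\le1/8$.

From the first $N$ examples, define a *blind run* as follows. If $N\ge n$, run the learner on the first $n$ examples, answering $-1$ to every query in the fixed plane and answering other queries truthfully. Let $V$ consist of its first $\lfloor\epsilon p\rfloor$ queries in that plane, or all of them if there are fewer. Let $G$ be its output. If $N<n$, put $V=\emptyset$ and $G\equiv-1$.

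When $N\ge n$, the true and blind runs agree until a query falls on $\theta$. So if the learner recovers $\theta$, at least one of the following occurs:

1. $N<n$;
2. the true run makes more than $\epsilon p$ queries in the plane;
3. $G$ recovers $\theta$;
4. $V$ meets $\theta$.

*Step 2: likelihood ratios.* Let $\mathbb E_0$ refer to the law of the $N$ examples when $m=m_0$ throughout the fixed plane. Relative to this law, the data with hidden line $\theta$ have likelihood ratio $L_\theta=\prod_{x\in\theta}\Lambda_x$. Here $\Lambda_x$ is the product of $\xi=(1+m_1\widetilde Y)/(1+m_0\widetilde Y)$ over the examples located at $x$. The numbers of examples at different points are independent Poisson variables of mean $\nu=16n/(kp^2)$. Thus, under $\mathbb E_0$, the $\Lambda_x$ are i.i.d. with mean one.

We have $\mathbb E_0\xi=1$, $0\le\xi\le1/c_0$ and $|\xi-1|\le v/c_0$. For integers $t\ge2$, Taylor's formula gives

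$$\mathbb E_0\xi^t\le1+\binom t2c_0^{-t}v^2\le1+b^tv^2.$$

Since $\nu v^2\le288\log p/(Kp)$,

$$\mathbb E_0\Lambda_x^t=\exp\big(\nu(\mathbb E_0\xi^t-1)\big)\le\exp\Big(\frac{b^{t-4}\log p}{2p}\Big).\tag{7}$$

With $t=4$, this shows that a product of at most $p$ distinct factors $\Lambda_x$ has fourth moment at most $\sqrt p$.

Next take $t=\lfloor\log p/(2\log b)\rfloor$. Then $t\ge2$, $t\ge\log p/(4\log b)$ and $b^t\le\sqrt p$. So (7) gives $\mathbb E_0\Lambda_x^t\le e$, and

$$\mathbb E_0\max_x\Lambda_x\le(ep^2)^{1/t}\le p^{3/t}\le b^{12}.\tag{8}$$

*Step 3: the blind output.* Since $G$ recovers at most one line,

$$\Pr(G\text{ recovers }\theta)\le p^{-2}\,\mathbb E_0\max_\theta L_\theta\le p^{-2}(p^2\sqrt p)^{1/4}\le1/p.$$

*Step 4: the blind queries.* Define

$$T_x=\frac1p\sum_{\theta\ni x}\ \prod_{z\in\theta\setminus\{x\}}\Lambda_z.$$

The lines through $x$ are disjoint away from $x$. Hence $T_x$ is independent of $\Lambda_x$, and is an average of $p$ i.i.d. nonnegative variables of mean one. Each has centered fourth moment at most $\sqrt p+1\le2\sqrt p$. Therefore

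$$\mathbb E_0(T_x-2)_+\le\mathbb E_0(T_x-1)^4\le6p^{-3/2}.$$

A union bound, the change of measure and (8) now give

$$\Pr(V\cap\theta\ne\emptyset)\le\frac1p\,\mathbb E_0\sum_{x\in V}\Lambda_xT_x\le2\epsilon\,\mathbb E_0\max_x\Lambda_x+\frac1p\sum_x\mathbb E_0\big[\Lambda_x(T_x-2)_+\big]\le\frac1{16}+\frac6{\sqrt p}.$$

*Step 5: averaging.* Remove the conditioning and average over the $k$ planes. In any run, the fraction of planes receiving more than $\epsilon p$ queries is at most $q/(k\epsilon p)\le3/(K\epsilon)$. The average probability of recovery is thus at most

$$\frac18+\frac3{K\epsilon}+\frac1K+\frac1{16}+\frac6{\sqrt K},$$

which is at most $1/2$ for $K$ large enough. Each unrecovered line causes disagreement on mass at least $1/(2kp)$. The expected disagreement is therefore at least $1/(4p)\ge s/(8K)$. ∎

### B.3. Proof of Theorem 3

We first note a sufficient condition for (6):

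$$s\le\lambda^{1/3}\quad\text{and}\quad v^2\le\lambda/s.\tag{9}$$

Indeed, $\log z\le\sqrt z$ gives $e/\lambda\ge\sqrt{en/d}$. Under (9), therefore,

$$\log(e/s)\ge\tfrac13\log(e/\lambda)\ge\tfrac16\log(en/d),$$

and $nv^2\le\ell/s\le6d\log(e/s)/s$.

We apply Lemma 4 three times.

**(a) The bound $c\mu\tau$.** Take $s=\tau$ and $m_0=m_1=-a+v_0$, with masked points on the lines. Condition (6) holds since $v=0$, and $u\ge v_0$ on the planes. Give the planes total mass $\mu$, and put the remaining mass on $x_\circ$, with $m(x_\circ)=-1$. The band has mass at most $\mu$.

A learner for this problem yields one for Lemma 4: replace each example by $(x_\circ,-1)$ independently with probability $1-\mu$. Its average excess risk is therefore at least $\mu v_0\tau/(8K)$. All these distributions have the same $\tilde\eta$, so revealing $\tilde\eta$ does not help.

**(b) The bound $c\min\{\tau,\lambda\}$.** Take $s=\min\{\tau,\lambda\}$, $m_0=-\beta$ and $m_1=\beta$, with all points noiseless. Since $\beta>a\ge r_{-1}$, the band has mass zero. Condition (9) holds, and $u=\beta$. The average excess risk is at least $\beta s/(8K)$.

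**(c) The bound $c\sqrt{\lambda s}$, for $s=\min\{\mu,\tau\}\in[\lambda,\lambda^{1/3}]$.** Take $v=v_0\sqrt{\lambda/s}\le v_0$, $m_0=-a-v$ and $m_1=-a+v$, with masked points on the lines. Within the support, the band is the union of the lines, and its mass is $1/p\le s\le\mu$. Condition (9) holds, and $u\ge v$. The average excess risk is at least $vs/(8K)=v_0\sqrt{\lambda s}/(8K)$.

If $\tau\le\lambda$, then (b) proves the theorem. Otherwise (a) and (b) give the terms $\mu\tau$ and $\lambda$. For the remaining term, put $s=\min\{\mu,\tau\}$. If $s<\lambda$, then $\sqrt{\lambda s}\le\lambda$. If $s>\lambda^{1/3}$, then $\sqrt{\lambda s}\le s^2\le\mu\tau$. In the remaining range, (c) applies. The largest of the three terms is at least a third of their sum, which completes the proof. ∎

### B.4. Proof of Proposition 2

Let $R=\lceil1/\mu\rceil\le\min\{2/\mu,q\}$ and $s=\lceil8q/R\rceil\ge8$, so that $8q\le Rs\le9q$. Let $X$ be uniform on a grid of $R$ rows with $s$ points each. The positive sets of $\mathcal H$ are the rows with one point, the *hole*, removed. A shattered triple would lie in one row, but no positive set contains exactly one point of such a triple. So the VC dimension is at most $2$.

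Choose the row $I$ and its hole uniformly at random. With $c_0=(1-\beta)/2$, put

$$v=\min\{v_0,\ c_0/4\}\sqrt{R/n}\le v_0.$$

Set $m=-a+v$ on all of row $I$, including the hole, and $m=-a-v$ elsewhere. Positive points are masked. The band is row $I$, of mass $1/R\le\mu$. We have $u\ge v$ at positive points and $u\ge v_0$ at the hole.

Consider the reference law with $m\equiv-a-v$. Given $I$, the sample has Kullback–Leibler divergence at most $nv^2/(Rc_0^2)\le1/16$ from the reference sample. By Pinsker's inequality, their total variation distance is at most $1/4$.

Under the reference law the query set is independent of $I$, so row $I$ receives at most $q/R\le s/8$ queries in expectation. By Markov's inequality and the total variation bound, under the true law there are $s'\ge s/2$ unqueried points in row $I$ with probability at least $1/2$.

Condition on the sample, the seed and $I$, within this event. The law of the sample does not depend on the hole, so the hole is still uniform in the row. It is unqueried with probability at least $1/2$. Given this too, the answers and the output are fixed, and the hole is uniform among the $s'$ unqueried points.

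At each of these points, predicting $+1$ has expected cost at least $v_0/s'$, and predicting $-1$ has expected cost at least $v(1-1/s')\ge v/2$. The conditional expected excess risk is therefore at least

$$\frac1{Rs}\min\Big\{v_0,\frac{vs}4\Big\}\ge\min\Big\{\frac{v_0}{9q},\frac v{4R}\Big\}\ge c\min\Big\{\frac1q,\sqrt{\frac\mu n}\Big\}.$$

The conditioning events have joint probability at least $1/4$. ∎

### B.5. Proof of Theorem 4

*Parameters.* Fix $J\ge2$ and put $\epsilon=1/(2048C_0)$. For $2\le j\le J$, let

$$\delta_j=\frac{2^{-j}}8,\qquad a_j=\frac14+\frac32\delta_j,\qquad\mu_j=8\cdot4^{-j},\qquad\phi_j=\phi(\mu_j),\qquad N_j=\Big\lfloor\frac{\epsilon q}{\phi_j}\Big\rfloor.$$

Fix $q$ so large that $N_j\ge2^j$ for all these $j$. Then fix $n$ so large that, for each $j$, the learner's expected excess risk is at most $2C_0\phi_j\mu_j/q$ throughout

$$\mathcal P_j=\mathcal P\big(\mathcal H_d,(a_j,\tfrac14),\mu_j\big).$$

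We work in the plane $\mathbb F_p^2$ of the first block. Below, $o(1)$ refers to $p\to\infty$ with the other parameters fixed.

*The reference law.* Let $Z_2,\dots,Z_J$ be disjoint sets, where $Z_j$ is a union of $N_j$ horizontal lines. Spread mass $2^{-j}$ uniformly on $Z_j$, and put the rest on $x_\circ$, with $m(x_\circ)=-1$. Under $P_0$, all points are negative and $m=-\frac14-\delta_j$ on $Z_j$. Let $q_j$ be the expected number of queries in $Z_j$ under $P_0$. Then $\sum_jq_j\le q$.

*The alternatives.* Fix $j$ and modify $P_0$ at random. Choose one of the $N_j$ horizontal lines of $Z_j$ uniformly, and call it $\theta$. Make its points masked, with $a=a_j$ and $v=\delta_j/2$. This leaves $m$ unchanged on $\theta$.

Every other point of $Z_i$, for $i\ge j$, remains negative and independently receives the value

$$m=\begin{cases}-\frac18&\text{with probability }\dfrac{2\delta_j-\delta_i}{1/8+2\delta_j}\le16\delta_j,\\[2mm]-\frac14-2\delta_j&\text{otherwise.}\end{cases}$$

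The mean of this value is $-\frac14-\delta_i$, as under $P_0$.

For the bounds $(a_j,\frac14)$, the band consists, within the support, of $\theta$ and the points with $m=-\frac18$. Indeed, every other point has $m\le-\frac14-2\delta_j<-a_j$. The mass of the band has variance at most $1/p$ and expectation at most

$$\frac{2^{-j}}{N_j}+16\delta_j\cdot2^{1-j}\le5\cdot4^{-j}.$$

So the random law belongs to $\mathcal P_j$ with probability $1-o(1)$.

*The learner must recover $\theta$.* Say that it does so if its positive set within $Z_j$ differs from $\theta$ in fewer than $p/2$ points. Since $u\ge\delta_j/2$ on $Z_j$, failure costs excess risk at least

$$\frac{\delta_j}2\cdot\frac{2^{-j}}{2N_j}=\frac{\mu_j}{256N_j}\ge\frac{8C_0\phi_j\mu_j}q.$$

By Markov's inequality, the learner recovers $\theta$ with probability at least $3/4-o(1)$.

*Recovery requires queries.* With probability $1-o(1)$, no point of the plane occurs twice in the sample. Given $\theta$ and such instances, and averaging over the random values of $m$, the noisy labels have exactly their law under $P_0$. The expert's answers depend only on $\theta$. Thus, at a cost of $o(1)$ in probability, we may replace the sample by a $P_0$-sample independent of $\theta$.

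The run then agrees with the run under $P_0$ until a query falls on $\theta$. The run under $P_0$ queries $\theta$ with probability at most $q_j/N_j$. Its output recovers $\theta$ with probability at most $1/N_j$. For $p$ large, simultaneously for all $j\le J$, we obtain $(q_j+1)/N_j\ge1/2$. Since $N_j\ge4$,

$$q_j\ge\frac{N_j}4\ge\frac{\epsilon q}{8\phi_j}.$$

Summing over $j$ gives $\sum_{j=2}^J1/\phi(2^{3-2j})\le8/\epsilon$ for every $J$. The odd-indexed terms of (3) therefore have a finite sum. The terms of (3) are nonincreasing, so the whole series converges. ∎
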